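# How Many Columns Does the Error Coding Method Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The error coding method turns a $k$ class problem into $B$ two class problems by means of a coding matrix. James and Hastie suggested that a random matrix should do as well as a designed one. We study this question for L1 decoding with exact two class probabilities. The matrix may be drawn from any distribution that ignores the data, and the expected error rate must be within $\varepsilon$ of the Bayes rate on every problem. For small $\varepsilon$ and $k\ge\varepsilon^{-2}$, the least number of columns is, up to absolute constants,
$$\varepsilon^{-3/2}+\varepsilon^{-1}\log k .$$
In the same range a fixed matrix, or a matrix of coin flips, needs at least order $\varepsilon^{-2}$ columns. The optimal designs assign classes at random to the words of an ovoid code.

## 1 Introduction

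Dietterich and Bakiri (1995) introduced a way of building a $k$ class classifier from a two class *Base Classifier*. James and Hastie (1998) studied the following version, which they named the ECOC PICT (error correcting output code plug-in classification technique).

- Choose a $k$ by $B$ matrix $Z$ of zeros and ones, with rows $\mathbf Z_1,\dots,\mathbf Z_k$.
- Each column splits the classes into two groups. Fit the Base Classifier to each split.
- At a test point, let $\hat p_j$ be the fitted probability of the group marked one in column $j$.
- Return the class $\hat\imath$ that minimizes $L_i=\sum_j|\hat p_j-Z_{ij}|$. We break ties in favor of the smallest index.

Let $q_i$ be the posterior probability of class $i$ at the test point, and let $d_{il}$ be the Hamming distance between rows $i$ and $l$. Unless we say otherwise, the Base Classifier is the Bayes Classifier. This means that $\hat{\mathbf p}=Z^Tq$, so
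$$L_i=\sum_l q_l\,d_{il}. \tag{1}$$

James and Hastie showed that the method then always finds the Bayes class exactly when the rows are equidistant. They also showed that a matrix of fair coin flips finds it in the limit $B\to\infty$. Viewing the columns as a sample, they argued that no design that ignores the training data can improve on random sampling.

Equidistant rows require about $k$ columns, and Hadamard matrices supply them (see Langford and Beygelzimer (2005), and Kumoi (2026) for the corresponding question under product decoding). With far fewer columns some error is unavoidable. The best earlier bound on this error that we know of is due to Zhang and Scott (2025). It is proportional to the largest absolute correlation between rows. By the bound of Welch (1974), that correlation is at least of order $B^{-1/2}$ once $k\ge 2B$.

In Section 2 we show that the two kinds of matrix considered by James and Hastie are both limited to the rate $B^{-1/2}$ when there are many classes, and we give a design that achieves $B^{-2/3}$. In Section 3 we prove matching lower bounds for all designs. The following table gives the least number of columns for excess error $\varepsilon$, as $\varepsilon\to0$ and $k\to\infty$. Throughout, $\Lambda=\log(1/\varepsilon)$.

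| Number of classes | Columns needed |
|---|---|
| $k\varepsilon\to0$ | $(1+o(1))\,k$ |
| $1+1/\varepsilon\le k\le\varepsilon^{-3/2}/\Lambda^3$ | $(1/2+o(1))\,k$ |
| $\varepsilon^{-3/2}/\Lambda^3\le k\le\varepsilon^{-2}$ | $\varepsilon^{-3/2}$, to within a factor $O(\Lambda^3)$ |
| $k\ge\varepsilon^{-2}$ | $\varepsilon^{-3/2}+\varepsilon^{-1}\log k$, to within a constant factor |

The exponent $2/3$ has a precedent in geometry. Balla (2023) proved that there are at most $(2+o(1))B$ unit vectors in $\mathbb R^B$ with *all* pairwise inner products at most $o(B^{-2/3})$. He noted that codes of Sidel'nikov (1971) make this exponent sharp. We use a classical code with the same asymptotic parameters. Balla's theorem does not give our lower bounds, because a good random design may contain nearly identical rows, as ours does. Most of our work goes into deducing enough geometry from the error rate alone.

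## 2 Designs for the Coding Matrix

**Definition 1** *A design is a probability distribution on $k$ by $B$ binary matrices. Its excess error is*
$$\sup_q\;E_Z\big[\max_i q_i-q_{\hat\imath}\big],$$
*where the supremum is over all probability vectors $q$ and $\hat\imath$ minimizes (1). We write $B^*(k,\varepsilon)$ for the least $B$ for which some design has excess error at most $\varepsilon$.*

By integrating over the test point, the excess error is the largest possible gap between the expected error rate and the Bayes rate. The classification problem is fixed before the matrix is drawn, as in James and Hastie's analysis of random matrices.

### 2.1 Deterministic and Completely Random Matrices

We begin with two routine bounds, for comparison. Proofs not given in the text are in the Appendix.

**Theorem 1** *Let $k\ge3$ and $0<\varepsilon\le1/20$, and suppose a design has excess error at most $\varepsilon$.*

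*(a) If the design is a single matrix, then $B+2\ge k/(1+400k\varepsilon^2)$.*

*(b) If its entries are independent fair coin flips, then $B\ge(192\varepsilon)^{-2}$.*

So for $k\ge\varepsilon^{-2}$ both choices need at least order $\varepsilon^{-2}$ columns. A combination of the two does much better.

### 2.2 The Ovoid Design

Take a fixed code with at least $k$ words, and assign distinct words to the classes uniformly at random. We call this a *shuffled* code.

**Theorem 2** *Suppose the distances between distinct words of a code are at least $\Delta>0$ and have mean $\bar d$. Then for the shuffled code, any $q$ and any Base Classifier,*
$$E[1-q_{\hat\imath}]\le\frac{\bar d}{\Delta}\,\big(1-\max_iq_i\big)+\frac2\Delta\,E\|\hat{\mathbf p}-Z^Tq\|_1 ,$$
*where the expectations are over the matrix and the training set. In particular the excess error is at most $\bar d/\Delta-1$.*

*Proof.* Let $a$ be a Bayes class and put $e=\|\hat{\mathbf p}-Z^Tq\|_1$. Each $L_i$ is within $e$ of the right side of (1). Since $L_{\hat\imath}\le L_a$,
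$$\Delta(1-q_{\hat\imath})\le\sum_lq_ld_{\hat\imath l}\le\sum_lq_ld_{al}+2e .$$
The last sum has expectation $\bar d(1-q_a)$. ∎

This is a variant of the minimum distance argument in Allwein, Schapire and Singer (2000). It asks for a code whose smallest distance is very close to its mean distance. The ovoid code (see Calderbank and Kantor (1986)) is such a code.

**Ovoid Algorithm**

- Let $r\ge2$ be a power of two. Form the $r^4$ functions
$$f(z)=\alpha+\beta z+\beta^rz^r+\gamma z^{r+1},\qquad \alpha,\gamma\in\mathbb F_r,\quad\beta\in\mathbb F_{r^2}.$$
These map $\mathbb F_{r^2}$ to $\mathbb F_r$. Add one more point by setting $f(\infty)=\gamma$.
- Make one column for each pair $(z,\lambda)$, where $z\in\mathbb F_{r^2}\cup\{\infty\}$ and $\lambda$ is a nonzero $\mathbb F_2$-linear map from $\mathbb F_r$ to $\mathbb F_2$. The word of $f$ has entry $\lambda(f(z))$ in this column.
- Assign distinct words to the classes at random.

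There are $B=(r-1)(r^2+1)$ columns. A nonzero $f$ has at most $r+1$ zeros, since its degree is at most $r+1$, and is at most $r$ if $f(\infty)=0$. The family is closed under subtraction, so two distinct members differ at $r^2-r$ points or more. Each such point contributes $r/2$ to the distance between their words. We may therefore take
$$\Delta=\frac{r^2(r-1)}2 .$$
Varying $\alpha$ shows that every column has equally many zeros and ones. Hence
$$\bar d=\frac B2\cdot\frac{r^4}{r^4-1}=\Delta\,\frac{r^2}{r^2-1}. \tag{2}$$

**Corollary 1** *For $k\le r^4$, the ovoid design has $B=(r-1)(r^2+1)$ columns and excess error at most $1/(r^2-1)\le B^{-2/3}$.*

| $r$ | Classes, up to | Columns | Excess error, at most |
|---|---|---|---|
| 4 | 256 | 51 | 1/15 |
| 8 | 4,096 | 455 | 1/63 |
| 16 | 65,536 | 3,855 | 1/255 |
| 32 | 1,048,576 | 31,775 | 1/1023 |

The guarantee is stable when the probabilities are estimated. Since $2/\Delta\le5/B$, the extra term in Theorem 2 is at most five times the mean absolute error of the $\hat p_j$.

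### 2.3 Why does the ovoid design work?

One might expect the gain to come from a reduction in variance, but it does not. The ovoid code is known to have only the two distances $\Delta$ and $\Delta r/(r-1)$ (Calderbank and Kantor (1986)). By (2), the larger one has frequency $1/(r+1)$. The coefficient of variation of $d_{il}$ is therefore $r^{-3/2}\approx B^{-1/2}$, the same as for coin flips.

The gain comes from skewness. Almost all of the variance is due to a few pairs of words that are unusually far apart. Such a pair can only hurt when it involves the Bayes class, and shuffling makes this rare. An unusually close pair can hurt wherever it occurs among the leading classes, because its two members lend each other probability. The ovoid code has no unusually close pairs.

### 2.4 More Classes than Words

For $k>r^4$ we let classes share words, and separate them with sparse columns.

**Hashed Ovoid Algorithm**

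- Put $t=\lceil4\log(kr^2)\rceil$ and $\nu=\lceil t/(r-1)\rceil$.
- Give each class an independent, uniformly chosen ovoid word, and repeat this word $\nu$ times.
- Append $t$ blocks of $r^2$ columns. In each block give each class a single one, in an independent, uniformly chosen position.

The appended blocks form a count-min sketch (Cormode and Muthukrishnan (2005)), a device applied to classification by Medini et al. (2019). They contain so few ones that they barely affect the choice of word. Among classes with the same word they decide the outcome.

**Theorem 3** *For every $k\ge2$, the hashed ovoid design has at most $r^3+3tr^2$ columns and excess error at most $14/r^2$. Hence, for $0<\varepsilon<1$,*
$$B^*(k,\varepsilon)=O(\varepsilon^{-3/2}+\varepsilon^{-1}\log k).$$

## 3 Can any design do better?

We now allow an arbitrary design. Its columns may be dependent, unbalanced or repeated, and its distances need not concentrate near $B/2$.

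### 3.1 The Geometry of a Good Design

Put $D=d_{12}$, or $D=1$ if $d_{12}=0$, and define
$$G_{jl}=1-d_{jl}/D .$$
Thus $G_{jj}=1$ and $G_{jl}\le1$. Positive entries mark close pairs. The first lemma, which uses posteriors on three classes, says that most distances are near $D$.

**Lemma 1** *Suppose $k\ge3$ and the excess error is at most $\varepsilon$. For $j\ne l$ and $0<\tau\le1$,*
$$\Pr(|G_{jl}|>\tau)\le96\,\varepsilon/\tau .$$

Close pairs must be much rarer than this. A posterior spread over $s$ classes examines about $s^2$ pairs at once, as in the birthday problem.

**Lemma 2** *Suppose $k\ge8$ and the excess error is at most $\varepsilon$. Let $0<s\le k/2$ and $0<\tau\le1$. There is a set of classes $\mathcal A$, depending on $Z$, with*
$$E|\mathcal A|\le3328\,ks\varepsilon/\tau,$$
*such that at most $32k^2/s^2$ ordered pairs of distinct classes outside $\mathcal A$ have $G_{jl}>5\tau$.*

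Taking $s$ to be a small multiple of $\tau/\varepsilon$ gives an upper tail of order $(\varepsilon/\tau)^2$, after a small fraction of the classes is discarded. The cubes of the entries of a positive semidefinite matrix have a nonnegative sum, a standard tool for spherical codes (Delsarte, Goethals and Seidel (1977)). This lets the upper tail control the lower tail and leads to the following result.

**Theorem 4** *There are absolute constants $c,\varepsilon_0>0$ such that $B^*(k,\varepsilon)\ge c\,\varepsilon^{-3/2}$ whenever $0<\varepsilon\le\varepsilon_0$ and $k\ge\varepsilon^{-2}$.*

The proof uses only (1) and the identity $d_{il}=\|\mathbf Z_i-\mathbf Z_l\|_2^2$. The bound therefore also holds for random label embeddings with real entries, when $Z^Tq$ is decoded to the nearest row in Euclidean distance. That rule minimizes $\sum_lq_l\|\mathbf Z_i-\mathbf Z_l\|_2^2$.

### 3.2 Very Many Classes

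The second term in Theorem 3 is also necessary. The proof adapts the geometric layering that Do Ba, Indyk, Price and Woodruff (2010) used for sparse recovery. An extra step is needed because a classifier reports only one class.

**Theorem 5** *If $0<\varepsilon\le1/32$ and $k\ge\varepsilon^{-3}$, then*
$$B^*(k,\varepsilon)\ge\frac{\log_2k-2}{256\,\varepsilon}.$$
*This remains true if L1 decoding is replaced by any rule based on $Z$ and $Z^Tq$.*

For $k\le\varepsilon^{-3}$ we have $\varepsilon^{-1}\log k=O(\varepsilon^{-3/2})$. Theorems 3, 4 and 5 therefore give the main result.

**Corollary 2** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $k\ge\varepsilon^{-2}$,*
$$c\,(\varepsilon^{-3/2}+\varepsilon^{-1}\log k)\le B^*(k,\varepsilon)\le C\,(\varepsilon^{-3/2}+\varepsilon^{-1}\log k).$$

The first term is specific to nearest row decoding. A count-min sketch with its usual decoder, which takes a minimum over blocks, needs only $O(\varepsilon^{-1}\log(k/\varepsilon))$ columns.

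### 3.3 Fewer Classes

With fewer classes we can find the leading constant, except in one window.

**Theorem 6** *Let $\varepsilon\to0$ and $k\to\infty$.*

*(a) If $k\varepsilon\to0$, then $B^*(k,\varepsilon)/k\to1$.*

*(b) If $1+1/\varepsilon\le k\le\varepsilon^{-3/2}/\Lambda^3$, then $B^*(k,\varepsilon)/k\to1/2$.*

*(c) If $\varepsilon^{-3/2}/\Lambda^3\le k\le\varepsilon^{-2}$, then $(1/2-o(1))\,\varepsilon^{-3/2}/\Lambda^3\le B^*(k,\varepsilon)=O(\varepsilon^{-3/2})$.*

In other words, accepting an excess error of about $1/k$ halves the number of columns. There is no further saving, to first order, until the accepted error is within a logarithmic factor of $k^{-2/3}$.

## 4 Conclusion

With exact two class probabilities, a designed code with a random assignment of classes improves on coin flips by a power of $B$. Corollary 2 shows that for $k\ge\varepsilon^{-2}$ and small $\varepsilon$, only a constant factor in the number of columns remains to be gained under L1 decoding. Both traditional prescriptions play a part. Dietterich and Bakiri's large minimum distance removes close pairs, and James and Hastie's randomization makes distant pairs harmless.

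We do not know whether the logarithmic factor in Theorem 6(c) can be removed. We have also not addressed how hard the two class problems are to learn. A random assignment can make them hard for a restricted Base Classifier (Daniely, Sabato and Shalev-Shwartz (2012)), and this cost appears in the last term of Theorem 2.

## Appendix: Proofs

For a symmetric matrix $K$ with Frobenius norm $\|K\|$, the Cauchy–Schwarz inequality for the nonzero eigenvalues gives
$$(\operatorname{tr}K)^2\le\operatorname{rank}(K)\,\|K\|^2. \tag{3}$$

Given a set of classes $S$, a class $a$ and $0<\tau\le1$, the *test* $(S,a,\tau)$ is the posterior proportional to $\mathbf 1_{S\cup\{a\}}+\tau\mathbf 1_{\{a\}}$. A matrix *passes* the test if $\hat\imath=a$. Any other answer loses at least $\tau/(|S|+2)$. So a design with excess error at most $\varepsilon$ satisfies
$$\Pr\big(Z\text{ fails }(S,a,\tau)\big)\le(|S|+2)\,\varepsilon/\tau . \tag{4}$$
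If $Z$ passes, then by (1), for every class $j$,
$$\sum_{m\in S\cup\{a\}}d_{am}\le\sum_{m\in S\cup\{a\}}d_{jm}+\tau d_{aj}. \tag{5}$$

### Proof of Lemma 1

Put $\sigma=\tau/4$. Call a set of three classes *good* if $Z$ passes $(\{b,c\},a,\sigma)$ for each choice of $a$ in the set, where $b,c$ are the other two. By (4), a given triple fails to be good with probability at most $12\varepsilon/\sigma$.

In a good triple, (5) gives $d_{ac}-d_{bc}\le\sigma d_{ab}$ for every ordering. The smallest of the three distances is therefore at least $1-\sigma$ times the largest. The largest is positive, since otherwise the three tests would give the same $Z^Tq$ and the same answer.

If $\{j,l\}$ meets $\{1,2\}$, consider one triple containing both pairs. Otherwise consider $\{1,2,j\}$ and $\{2,j,l\}$. The triples considered are all good except with probability $24\varepsilon/\sigma=96\varepsilon/\tau$. When they are good, $D=d_{12}$ and
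$$1-\tau\le(1-\sigma)^2\le d_{jl}/D\le(1-\sigma)^{-2}\le1+\tau .\qquad∎$$

### Proof of Theorem 1

(a) Take $\sigma=5\varepsilon$ in the preceding proof. Each test fails with probability at most $4/5$, so a fixed matrix passes them all. Hence $|G_{jl}|\le20\varepsilon$ for $j\ne l$. Expanding $d_{jl}=\|\mathbf Z_j-\mathbf Z_l\|_2^2$ shows that $G$ has rank at most $B+2$. Now (3) gives $k^2\le(B+2)(k+400k^2\varepsilon^2)$.

(b) Let $\tau=1/(2\sqrt B)$ and $\xi=d_{13}-d_{23}$. By (5), the test $(\{2,3\},1,\tau)$ fails if $\xi>\sqrt B/2$. The variable $\xi$ is a sum of $B$ independent terms, equal to $1,0,-1$ with probabilities $\frac14,\frac12,\frac14$. Thus $E\xi^2=B/2$ and $E\xi^4\le3B^2/4$. The Paley–Zygmund inequality gives $\Pr(\xi^2>B/4)\ge1/12$. By symmetry and (4), $1/24\le4\varepsilon/\tau=8\varepsilon\sqrt B$. ∎

### Proof of Theorem 3

The number of columns is
$$\nu(r-1)(r^2+1)+tr^2\le(t+r-1)(r^2+1)+tr^2\le r^3+3tr^2 .$$

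Fix $q$ and a Bayes class $a$. Let $f_i$ be the word of class $i$ and $h_u(i)$ the position of its one in block $u$. By (1),
$$L_i=\nu\sum_lq_l\,d(f_i,f_l)+2t(1-q_i-N_i),\qquad N_i=\frac1t\sum_{u=1}^t\sum_{l\ne i}q_l\,\mathbf 1\{h_u(l)=h_u(i)\}.$$
Among the classes with word $f_{\hat\imath}$, let $m$ be their total probability and $b$ the most probable one. Put $\rho=m-q_b$.

*The chosen word.* We have $\nu\Delta(1-m)\le L_{\hat\imath}\le L_a$ and $EL_a\le\nu\bar d(1-q_a)+2t$. Since $\nu\Delta\ge tr^2/2$, equation (2) gives
$$E(q_a-m)\le\frac1{r^2-1}+\frac4{r^2}\le\frac{16}{3r^2}.$$

*Shared words.* We have
$$\rho^2\le m\rho\le\sum_{i:\,f_i=f_{\hat\imath}}q_i(m-q_i)\le\sum_{i\ne l}q_iq_l\,\mathbf 1\{f_i=f_l\}.$$
The right side has expectation at most $r^{-4}$, so $E\rho\le r^{-2}$.

*The sparse blocks.* Given the positions of class $i$, the indicators in $N_i$ are independent with mean $r^{-2}$. Since $e^x-1\le2x$ on $[0,1]$,
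$$E\exp(tN_i/q_a)\le\exp\big(2t/(r^2q_a)\big).$$
Markov's inequality gives $\Pr(N_i>2r^{-2}+q_a/4)\le e^{-t/4}\le1/(kr^2)$. So outside an event $\Omega$ of probability at most $r^{-2}$, every $N_i$ is at most $2r^{-2}+q_a/4$.

To combine these, put
$$Q=q_a-q_b+\rho+2r^{-2}=(q_a-m)+2\rho+2r^{-2}.$$
Then $Q\ge0$ and $EQ\le28/(3r^2)$. If $\hat\imath=b$, the loss $q_a-q_{\hat\imath}$ is at most $Q$. If $\hat\imath\ne b$ and $\Omega$ does not occur, then $L_{\hat\imath}\le L_b$ gives
$$q_b\le q_{\hat\imath}+N_{\hat\imath}\le\rho+2r^{-2}+q_a/4,$$
so $Q\ge3q_a/4$. In every case the loss is at most $\frac43Q+\mathbf 1_\Omega$, which has expectation below $14/r^2$.

Finally, take the least $r$ with $14/r^2\le\varepsilon$, and note that $\varepsilon^{-1}\Lambda=O(\varepsilon^{-3/2})$. ∎

### Proof of Lemma 2

If $s<1$, take $\mathcal A$ empty. Otherwise let $S$ contain each class independently with probability $\pi=s/k\le1/2$, and let $a$ be a uniform class. Take $S$, $a$ and $Z$ independent. Given $Z$, put $j$ in $\mathcal A$ if any of the following events has probability greater than $1/32$ over $(S,a)$:

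1. $a\ne j$ and $|G_{aj}|>\tau$;
2. $Z$ fails $(S\cup\{a\},j,\tau)$;
3. $Z$ fails $(S\cup\{j\},a,\tau)$.

Averaged over $Z$, the first probability is at most $96\varepsilon/\tau$ by Lemma 1. The other two are at most $(s+3)\varepsilon/\tau\le4s\varepsilon/\tau$ by (4). Markov's inequality gives $\Pr(j\in\mathcal A)\le32\cdot104\,s\varepsilon/\tau$, as required.

Now fix $Z$, and let $F(S)$ be the fraction of classes $a$ for which $Z$ fails $(S,a,\tau)$. Take distinct $j,l\notin\mathcal A$ with $G_{jl}>5\tau$, and put $T=S\setminus\{j,l\}$. Let $F_{00},F_{10},F_{01},F_{11}$ be the expectations of $F$ at $T$, $T\cup\{j\}$, $T\cup\{l\}$ and $T\cup\{j,l\}$.

The event $l\notin S$ has probability at least $1/2$ and is independent of $(T,a)$. Conditioning on it in items 2 and 3 gives
$$\Pr_{T,a}\big(Z\text{ fails }(T\cup\{a\},j,\tau)\big)\le\tfrac1{16},\qquad F_{10}\le\tfrac1{16}.$$
In the same way $F_{01}\le\frac1{16}$.

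Suppose $a\notin\{j,l\}$ and $|G_{aj}|,|G_{al}|\le\tau$. We claim that $Z$ cannot pass both $(T\cup\{a\},j,\tau)$ and $(T\cup\{j,l\},a,\tau)$. If it did, then with $R_i=\sum_{m\in T\cup\{a,j\}}d_{im}$, inequality (5) would give
$$R_j\le R_a+\tau d_{aj},\qquad R_a+d_{al}\le R_j+d_{jl}+\tau d_{aj}.$$
Adding these gives the contradiction
$$(1-\tau)D\le d_{al}\le d_{jl}+2\tau d_{aj}<(1-5\tau)D+4\tau D .$$
It follows that $F_{11}\ge1-\frac2k-\frac2{32}-\frac1{16}\ge\frac58$.

Put $\chi_j=(\mathbf 1\{j\in S\}-\pi)/\sqrt{\pi(1-\pi)}$. We have shown that
$$E_S[F\chi_j\chi_l]=\pi(1-\pi)(F_{11}-F_{10}-F_{01}+F_{00})\ge\pi/4 .$$
The products $\chi_j\chi_l$, over unordered pairs, are orthonormal, and $E_SF^2\le1$. By Bessel's inequality there are at most $16/\pi^2=16k^2/s^2$ such unordered pairs. ∎

### Passing to a single matrix

The next lemma is used for both Theorem 4 and Theorem 6. Write $\tau_i=2^{-i}$ for $i\ge0$.

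**Lemma 3** *Fix $0<\eta\le1/2$. Suppose $k\ge8$ and a design has excess error at most $\varepsilon$, where $\varepsilon$ is sufficiently small in terms of $\eta$. For $i$ in some index set, let $0<s_i\le k/2$ satisfy*
$$\sum_is_i\varepsilon/\tau_i\le10^{-5}\eta .$$
*Then there are a realization of $Z$ and a set $U$ of $n\ge(1-\eta)k$ classes such that $G$, restricted to $U\times U$, has the following properties.*

*(i) For each $i$, at most $32k^2/s_i^2$ off-diagonal entries exceed $5\tau_i$.*

*(ii) $\sum_{j\ne l}\min(G_{jl}^2,\varepsilon)=O(k^2\varepsilon^{3/2})$ and $\sum_{j\ne l}G_{jl}^2=O(k^2\varepsilon)$.*

*(iii) There is a positive semidefinite matrix $K$ of rank at most $B$ with $|K_{jl}-G_{jl}|\le\delta$ for all $j,l\in U$, where $\delta=O(1/k+\varepsilon\Lambda/\eta)$.*

*Proof.* Let $\psi_j=k^{-1}\sum_{l\ne j}\min(|G_{jl}|,1)$. Integrating the bound in Lemma 1 gives $E\psi_j\le97\varepsilon\Lambda$, and also
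$$E\min(G_{jl}^2,u^2)\le192\,\varepsilon u\qquad(j\ne l,\ 0<u\le1).$$

Discard the classes with $\psi_j>1000\varepsilon\Lambda/\eta$, and the set given by Lemma 2 for each $(s_i,\tau_i)$. Let $U$ be the rest. The expected number discarded is less than $\eta k/4$. By Markov's inequality, each of the following three statements fails with probability at most $1/4$:

- $|U|\ge(1-\eta)k$;
- $\sum_{j\ne l}\min(G_{jl}^2,\varepsilon)\le768k^2\varepsilon^{3/2}$;
- $\sum_{j\ne l}\min(G_{jl}^2,1)\le768k^2\varepsilon$.

Fix a $Z$ for which all three hold. Property (i) is immediate.

For small $\varepsilon$, each $j\in U$ has $\psi_j\le1/4$, so $d_{ja}\le2D$ for at least three quarters of the classes $a$. Any $j,l\in U$ share such an $a$, and so $d_{jl}\le2(d_{ja}+d_{la})\le8D$. Thus $|G_{jl}|\le7\min(|G_{jl}|,1)$ on $U\times U$. This gives (ii).

It also shows that the row means $g_j=n^{-1}\sum_{l\in U}G_{jl}$ satisfy $|g_j|\le(1+7k\psi_j)/n=O(1/k+\varepsilon\Lambda/\eta)$. Let $\bar g$ and $\bar{\mathbf Z}$ be the means of $g_j$ and $\mathbf Z_j$ over $U$. Then (iii) holds with
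$$K_{jl}=G_{jl}-g_j-g_l+\bar g=\frac2D\,\langle\mathbf Z_j-\bar{\mathbf Z},\,\mathbf Z_l-\bar{\mathbf Z}\rangle .\qquad∎$$

### Proof of Theorem 4

Apply Lemma 3 with $\eta=1/2$ and $s_i=c_1\tau_i^{5/4}/\varepsilon$ for all $i\ge0$. Its hypotheses hold for a small absolute constant $c_1$, since $\sum_i\tau_i^{1/4}<\infty$. As $k\ge\varepsilon^{-2}$, we have $1/n=O(\varepsilon^2)$ and $\delta=O(\varepsilon\Lambda)$. Write $\operatorname{av}$ for the average over $(j,l)\in U\times U$, and $x_+=\max(x,0)$.

Every positive off-diagonal entry of $G$ lies in some interval $(5\tau_i,10\tau_i]$. By (i),
$$\operatorname{av}(G_{jl})_+^3\le\frac1n+\frac{k^2}{n^2}\sum_i(10\tau_i)^3\,\frac{32}{s_i^2}=O\Big(\varepsilon^2+\varepsilon^2\sum_i\tau_i^{1/2}\Big)=O(\varepsilon^2).$$
Since $\delta^3=O(\varepsilon^2)$, the same bound holds for $K$. The matrix with entries $K_{jl}^3$ is positive semidefinite by the Schur product theorem, so $\operatorname{av}K_{jl}^3\ge0$. Therefore
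$$\operatorname{av}|K_{jl}|^3\le2\operatorname{av}(K_{jl})_+^3=O(\varepsilon^2).$$

For every entry,
$$K_{jl}^2\le\min(K_{jl}^2,\varepsilon)+\varepsilon^{-1/2}|K_{jl}|^3\le2\min(G_{jl}^2,\varepsilon)+2\delta^2+\varepsilon^{-1/2}|K_{jl}|^3 .$$
Averaging and using (ii) gives $\operatorname{av}K_{jl}^2=O(\varepsilon^{3/2})$. On the other hand $\operatorname{tr}K\ge n(1-\delta)$, so (3) gives $\operatorname{av}K_{jl}^2\ge(1-\delta)^2/B$. Comparing the two bounds proves the theorem. ∎

### Proof of Theorem 5

Choose $s=2^m$ with $1/(32\varepsilon)<s\le1/(16\varepsilon)$, so that $m\ge1$. All entropies $H$ and mutual informations $I$ below are in bits and conditional on $Z$.

Let each of $W_0,W_1,\dots$ be the sum of the rows of $s$ uniformly drawn classes. All draws are independent of each other and of $Z$. Put
$$V_J=\sum_{j=0}^{J-1}2^{-j}W_j,\qquad V_0=0 .$$
Each coordinate of $2^{m-1}V_m$ is an integer between $0$ and $s^2-s$, so $H(V_m)\le2mB$. Hence some $J$ with $1\le J\le m$ has $H(V_J)-H(V_{J-1})\le2B$.

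Let $A_1,\dots,A_s$ be the classes drawn for $W_0$. Given these and $Z$, the vector $2(V_J-W_0)$ has the law of $V_{J-1}$ given $Z$. So
$$I(A_1,\dots,A_s;V_J)=H(V_J)-H(V_{J-1})\le2B .$$
The $A_i$ are independent and enter symmetrically, which gives $I(A_1;V_J)\le2B/s$.

Form $V_J'$ in the same way, keeping $A_1$ and drawing every other class afresh. The two vectors are independent given $A_1$ and $Z$, so
$$I(A_1;V_J,V_J')\le4B/s . \tag{6}$$

We have $V_J+V_J'=Z^Tw$, where $w_i$ is the total weight with which class $i$ was drawn. The sum of the $w_i$ is a constant less than $4s$. Let $q$ be $w$ divided by this constant. Then $q$ is independent of $Z$, and $Z^Tq$ is a function of $(V_J,V_J')$.

Fewer than $2sm$ draws were made. They are all distinct except with probability at most $2s^2m^2/k\le4s^3/k\le1/4$. When they are distinct, $A_1$ has weight $2$ and every other class has weight at most $1$, so any answer other than $A_1$ loses at least $1/(4s)$. A rule with excess error at most $\varepsilon$ therefore has
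$$\Pr(\hat\imath\ne A_1)\le\tfrac14+4s\varepsilon\le\tfrac12 .$$
By Fano's inequality, the left side of (6) is at least $\frac12\log_2k-1$. Thus $B\ge s(\log_2k-2)/8$, and $s>1/(32\varepsilon)$. ∎

### Proof of Theorem 6

*Upper bounds.* There is a Hadamard matrix of order $p+1$ for every prime $p\equiv3\pmod4$ (Paley (1933)). By the prime number theorem for arithmetic progressions, there is therefore one with order between $x$ and $(1+o(1))x$ as $x\to\infty$.

For (a), take an order $h\ge k$ with $h\sim k$. The rows, written in zeros and ones, are equidistant, so the excess error is zero. For (b), take $h\ge k/2$ with $h\sim k/2$, and shuffle the $2h$ words formed by the rows and their complements. Here $\Delta=h/2$ and $\bar d=h^2/(2h-1)$. By Theorem 2 the excess error is at most $1/(2h-1)\le\varepsilon$. For (c), use Corollary 1 with the least $r$ for which $r^2\ge1+1/\varepsilon$.

In the lower bounds we fix $\eta$, allow constants to depend on it, and let $\eta\to0$ at the end.

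*Lower bound in (a).* Apply Lemma 3 with an empty index set. By (ii), $\|G\|^2\le n+O(k^2\varepsilon)=(1+o(1))n$. Also $\|K-G\|\le n\delta=o(\sqrt n)$ and $\operatorname{tr}K=(1+o(1))n$. So (3) gives $B\ge(1-o(1))n$.

*Lower bound in (b).* Apply Lemma 3 to the indices with $\tau_i\ge\varepsilon$, of which there are at most $3\Lambda$, taking
$$s_i=\frac{10^{-5}\eta\,\tau_i}{3\Lambda\varepsilon}.$$
These are at most $k/2$ because $k\ge1/\varepsilon$. Write $G=I+P+N$ on $U\times U$, where $P$ holds the positive off-diagonal entries and $N$ the negative ones. Each entry of $P$ is at most $10\varepsilon$ or lies in one of the intervals $(5\tau_i,10\tau_i]$. By (i), $\|P\|^2=O(k^2\varepsilon^2\Lambda^3)$. Hence
$$\theta:=\|N-(K-I)\|\le\|P\|+n\delta=O(1+k\varepsilon\Lambda^{3/2}).$$
The upper limit on $k$ gives $\theta^3=O(1+k\Lambda^{-3/2})=o(k)$, and so $\theta^2=o(k)$ as well.

Let $x_j$ and $x_j+y_j$ be the eigenvalues of $K-I$ and of $N$, each in increasing order. The inequality of Hoffman and Wielandt (1953) states that $\sum_jy_j^2\le\theta^2$. Every $x_j$ is at least $-1$, and at least $n-B$ of them equal $-1$.

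Consider
$$\phi(x)=x^3-3x+2=(x-1)^2(x+2).$$
The matrix $N$ has zero diagonal and nonpositive entries, so $\operatorname{tr}N=0$ and $\operatorname{tr}N^3\le0$. Therefore
$$\sum_j\phi(x_j+y_j)\le2n .$$
We also have
$$\phi(x_j+y_j)\ge4\cdot\mathbf 1\{x_j=-1\}-3y_j^2-|y_j|^3 .$$
When $x_j=-1$, this follows from the identity $\phi(-1+y)=4-3y^2+y^3$. When $x_j>-1$, either $x_j+y_j\ge-1$, where $\phi$ is nonnegative, or $x_j+y_j=-1+y$ with $|y|\le|y_j|$, and the identity applies again.

Summing over $j$ gives $4(n-B)\le2n+3\theta^2+\theta^3$. Thus $B\ge n/2-o(k)$.

*Lower bound in (c).* The function $B^*(k,\varepsilon)$ is nondecreasing in $k$. To see this, delete some rows from a design, and take $q$ supported on the remaining classes. The answer changes only if it was previously a deleted class, which has probability zero, so the loss cannot increase. Now apply (b) with $\lfloor\varepsilon^{-3/2}/\Lambda^3\rfloor$ classes. ∎
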